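# Rounding Nearly Consistent Soft Correspondences in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for matching a collection of shapes often encourage their soft maps to be cycle-consistent without making them exactly so. We ask whether nearly consistent measure couplings must lie near exactly consistent ones, and prove that they do in total variation. For domains with a common number of equally weighted points, a mean defect $\delta$ over triples implies a mean distance at most $C\delta$ from a consistent family, which can be found in polynomial time. The constant $C$ is large but universal: it does not depend on the number of points, the number of domains, or the softness of the maps. The main step shows that a self-coupling of a finite weighted domain is within a constant times its idempotence defect of averaging over a partition. For sparse networks of maps whose graph and vertex links are expanders, we also show that stability for soft maps is equivalent to stability for permutations.

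**Keywords:** measure couplings, cycle consistency, idempotent matrices, stability

## 1 Introduction

Maps within a shape collection are *consistent* when going from $i$ to $j$ and then to $k$ agrees with going directly from $i$ to $k$. For bijections this condition is stable. If it nearly holds, we can pick a root shape and reroute every map through it, obtaining a nearby family for which it holds exactly.

Solomon et al. [2016, §5.5] bring consistency to the measure couplings produced by entropic Gromov-Wasserstein (GW) matching. They define a composition of couplings, note that consistent couplings factor through a common "urshape," and optimize for a family that is nearly consistent. Softness is essential in their application: their maps between eyeglasses become consistent by superposing left and right.

This raises a question. *Is a nearly consistent family of couplings near a consistent one?* Rerouting no longer settles it, because a round trip through the root is itself a blur and does not cancel. We must first understand a blur that changes little when applied twice. It could mix many scales, vary in width across the domain, or drift in one direction, and a small set of its rows could be arbitrary.

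We show that none of this matters. In total variation, such a blur is close to averaging over the cells of a partition, with an error linear in its defect. For a collection, the cells become the points of the urshape.

**Contributions.** All errors below are measured in total variation. We give:

- a linear, dimension-free stability bound for idempotent couplings of a finite domain with arbitrary weights, assuming no symmetry, rank bound, or spectral gap (§3);
- a constant-factor approximation algorithm for the nearest consistent family, for domains with a common number of equally weighted points (§5.1); and
- for the same domains, an equivalence between soft and permutation stability on networks with expanding graph and links (§5.2).

## 2 Related Work

**Consistent mapping.** Huang and Guibas [2013], Pachauri et al. [2013], and Chen et al. [2014] recover consistent point-to-point maps by convex or spectral relaxation. Their guarantees concern a point-to-point ground truth. Solomon et al. [2016] instead promote a nonnegative factorization of the block matrix of couplings. We assume no ground truth and allow the consistent maps to be soft.

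**Stability for permutations.** Correcting nearly consistent permutations on the edges of a complex is studied as nonabelian cosystolic or coboundary expansion [Dinur and Meshulam 2022; Chapman and Lubotzky 2023]. That theory uses invertibility of the maps. Proposition 4 transfers it to doubly stochastic matrices.

**Idempotent matrices.** The structure of exactly idempotent stochastic matrices is classical [Doob 1942]. The closest approximate result we know is due to Kitaev [2024]. He shows that an almost idempotent quantum channel approximately factors into a decoding and an encoding, with dimension-free linear error; see also [Li et al. 2026]. For stochastic matrices, his hypothesis bounds the defect of *every* row, so one badly matched point violates it. We treat only the classical, measure-preserving case, but we need only the *mean* defect, and we obtain an exact idempotent at the linear rate. We know of no earlier dimension-free bound under this hypothesis.

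**Tools.** We use the theorem of Benyamini and Sternfeld [1983] that an infinite-dimensional ball has a Lipschitz retraction onto its sphere. The idea of applying a Lipschitz map with no approximate fixed points recursively to averages comes from the proof that Thompson's group $F$ is nonamenable [OpenAI 2026]; see also [Kim and Lodha 2026]. Lemma 1 adapts that idea to Markov chains. Our rounding step, which groups points with similar rows, is in the spirit of correlation clustering [Bansal et al. 2004].

## 3 Rounding a Single Coupling

### 3.1 Couplings and Composition

Let $\Sigma_0,\Sigma$ be finite domains with positive probability weights $\mu_0,\mu$. As in [Solomon et al. 2016], a coupling is a matrix $\Gamma\ge0$ with $\Gamma\mu=\mathbf 1$ and $\Gamma^\top\mu_0=\mathbf 1$. We identify it with the stochastic matrix $P=\Gamma\,\mathrm{diag}(\mu)$, which carries $\mu_0$ to $\mu$. Composition of couplings then becomes matrix multiplication.

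Write $P(x,y)$ for entries and $P_x$ for rows. Define

$$\mathrm{TV}(a,b):=\tfrac12\sum_z|a(z)-b(z)|,\qquad \|M\|:=\tfrac12\sum_{x,y}\mu_0(x)\,|M(x,y)|.$$

Thus $\|P-P'\|$ is the total variation distance between two couplings viewed as measures on $\Sigma_0\times\Sigma$. For permutations of equally weighted points, it is the fraction of points on which they disagree. Composing with a coupling on either side does not increase this norm, so

$$\|PQ-P'Q'\|\le\|P-P'\|+\|Q-Q'\|.\tag{1}$$

For the rest of this section, $P$ couples $(\Sigma,\mu)$ to itself. Its *defect* is $\|P^2-P\|$. A partition of $\Sigma$ determines a *partition coupling* $F$, with $F(x,y)=\mu(y)/\mu(A)$ when $x,y$ share a cell $A$ and $F(x,y)=0$ otherwise. It satisfies $F^2=F$.

### 3.2 Rounding

In a partition coupling, matched points have identical rows. We measure the failure of this property by

$$t(x,y):=\mathrm{TV}(P_x,P_y),\qquad \Delta(x):=\sum_yP(x,y)\,t(x,y),\qquad \Delta:=\sum_x\mu(x)\Delta(x).$$

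> **function** ROUND$(P,\mu)$
>
> 1. $\Sigma_c\leftarrow\{x:\Delta(x)<1/9\}$.
> 2. Put $x,y\in\Sigma_c$ in the same cell when $t(x,y)<1/3$.
> 3. Put each remaining point in a cell of its own.
> 4. **return** the resulting partition coupling $F$.

**Algorithm 1:** *Rounding a self-coupling in $O(|\Sigma|^3)$ arithmetic operations.*

**Proposition 1.** *Step 2 defines an equivalence relation, and the output satisfies $\|P-F\|\le18\Delta$.*

The proof is in Appendix A.

### 3.3 Stability

A small defect says that a typical row $P_x$ is near the *average* of the rows to which $x$ is matched. A small $\Delta$ says that it is near those rows *individually*. Our main result is that the first condition implies the second.

**Proposition 2.** *There is a universal constant $C_0$ such that every self-coupling of a finite domain satisfies $\Delta\le C_0\|P^2-P\|$. Hence the output of Algorithm 1 satisfies*

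$$\boxed{\ \tfrac13\|P^2-P\|\ \le\ \|P-F\|\ \le\ C_1\|P^2-P\|\ },\qquad C_1:=18C_0.\tag{2}$$

By (1), the left inequality holds for every idempotent coupling $F$. The linear rate is therefore optimal.

The usual way to correct an approximate idempotent is to take a spectral projection. That needs a submultiplicative norm, and ours is not: a matrix $M$ with a single diagonal entry $1$ has $\|M^2\|=\|M\|=\mu(x)/2$.

Appendix B instead follows the density of a row along the Markov chain with transition matrix $P$, run backward. Convexity shows that this density either barely changes or keeps drifting in one direction. The Hilbert space construction rules out the drift.

## 4 Examples

Three examples explain the form of our statements.

**Factorization does not certify consistency.** Let $S$ be the cyclic shift on $m\ge5$ equally weighted points. Map every domain to an urshape by $M=(I+S)/2$. The pairwise maps $P=MM^\top$ satisfy the factorization in [Solomon et al. 2016, eq. (10)] exactly. However, rows of $P$ and $P^2$ have profiles $(0,4,8,4,0)/16$ and $(1,4,6,4,1)/16$, so every triple has defect $1/8$.

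**The worst row cannot be controlled.** Take $2k+1$ equally weighted points, forming sets $A,B$ of size $k$ and one further point $o$. Map $o$ uniformly onto $A\cup B$. Map every other point to $o$ with probability $1/(2k)$, and otherwise uniformly onto its own set. Every row of $P^2-P$ has $\ell^1$ norm $O(1/k)$, while $t(o,x)=1/2+O(1/k)$ for $x\ne o$. Rows of a partition coupling are at distance $0$ or $1$. So any rounding to a partition moves some row by at least $1/4-O(1/k)$.

**Unequal weights can obstruct consistency.** Take two domains with weights $(\frac12,\frac12)$ and $(\frac12+s,\frac12-s)$, for small $s>0$. The couplings closest to the identity have defect $O(s)$. A consistent family, however, requires cells with equal area in both domains (see Appendix C), so it must consist of product couplings. For collections we therefore use the setting of [Solomon et al. 2016, §5.5]: every domain has $m$ equally weighted points.

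## 5 Applications and Extensions

### 5.1 Complete Collections

Couplings among $p$ such domains are doubly stochastic $m\times m$ matrices $P_{ij}$. We do not require $P_{ji}=P_{ij}^\top$. Call

$$Q_{ij}=T_iFT_j^\top\tag{3}$$

an *urshape family* when the $T_i$ are permutation matrices and $F$ is a partition coupling. It satisfies $Q_{ij}Q_{jk}=Q_{ik}$ for all $i,j,k$.

**Proposition 3.** *For any doubly stochastic $m\times m$ matrices $(P_{ij})_{i,j=1}^p$, one can compute in $O(p^3m^3)$ arithmetic operations an urshape family with*

$$\frac1{p^2}\sum_{i,j}\|P_{ij}-Q_{ij}\|\ \le\ \frac{7C_1}{p^3}\sum_{i,j,k}\|P_{ij}P_{jk}-P_{ik}\|.$$

*There is also an urshape family with*

$$\max_{i,j}\|P_{ij}-Q_{ij}\|\le C_2\max_{i,j,k}\|P_{ij}P_{jk}-P_{ik}\|,$$

*where $C_2$ is universal.*

The method applies Algorithm 1 to the block matrix of all maps, then balances the cells across domains (Appendix C). By (1), the mean defect is at most three times the mean distance to any consistent family. The output is thus within a factor $21C_1$ of the nearest one. The number of cells need not be supplied.

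### 5.2 Sparse Networks

In a large collection, only some pairs are matched. A *network* is a probability distribution on ordered triples $(i,j,k)$ of distinct domains, invariant under reordering. Its *graph* is the distribution of $(i,j)$. The *link* of $i$ is the distribution of $(j,k)$ given $i$.

A symmetric distribution of pairs $(j,k)$ has *expansion* $\lambda\in(0,1]$ if

$$\Pr(j\in U,\ k\notin U)\ge\lambda\Pr(j\in U)\Pr(j\notin U)\quad\text{for every set }U.$$

Fix $m$. Let $\kappa_{\rm soft}\in[0,\infty]$ be the least constant such that any doubly stochastic matrices $P_{ij}$ on the directed edges admit an urshape family with

$$\mathbb E\|P_{ij}-Q_{ij}\|\le\kappa_{\rm soft}\,\mathbb E\|P_{ij}P_{jk}-P_{ik}\|.$$

Define $\kappa_{\rm perm}$ in the same way, restricting to permutation inputs with $P_{ji}=P_{ij}^\top$ and to outputs $Q_{ij}=T_iT_j^\top$. Either constant is $\infty$ if no finite value works.

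**Proposition 4.** *If the graph and all links of a network have expansion $\lambda$, then for a universal constant $C_3$,*

$$\tfrac12\kappa_{\rm perm}\ \le\ \kappa_{\rm soft}\ \le\ C_3\lambda^{-2}(1+\kappa_{\rm perm}).$$

The proof is in Appendix D. On these networks, every stability bound for permutations in normalized Hamming distance extends to soft maps.

For example, the uniform distribution on distinct triples has $\lambda=1$, and rerouting through a random root gives $\kappa_{\rm perm}\le1$. So for $p\ge3$, linear stability in the mean holds even if no self-maps $P_{ii}$ are supplied.

### 5.3 Continuous Domains

Let $P$ be a self-coupling of any probability space, with a density relative to $\mu\otimes\mu$. Averaging this density over products of cells of a suitable finite partition changes it arbitrarily little in $L^1$. By (1), the defect also changes arbitrarily little. Applying (2) to the cells gives

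$$\inf_F\|P-F\|\le C_1\|P^2-P\|,$$

where the infimum is over finite measurable partitions. This covers entropic GW self-couplings of smooth surfaces.

## 6 Discussion and Conclusion

For equally weighted domains of a common size, the triangle defect of a complete family of soft maps determines its distance from consistency up to universal factors. A small defect thus certifies a shared partition of the domains, however the maps were computed.

Our constant is far too large for numerical use. The proof gives $C_0=261\lceil3600\Lambda^2\rceil^2$, where $\Lambda$ is the Lipschitz constant of a retraction of the Hilbert ball onto its sphere. Algorithm 1 never uses this retraction, and its error can be evaluated directly on any input. We have not determined the best constant. Total variation also ignores the geometry of the domains, and we leave open the corresponding question for transport distances between couplings.

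## A Proof of Proposition 1

The vector $\min(P_x,P_y)$ has mass $1-t(x,y)$. Summing $t(x,y)\le t(x,z)+t(y,z)$ against it gives

$$t(x,y)\,(1-t(x,y))\le\Delta(x)+\Delta(y).\tag{4}$$

For $x,y\in\Sigma_c$ the right side is below $2/9$, so $t(x,y)<1/3$ or $t(x,y)>2/3$. The triangle inequality now shows that the relation in Step 2 is transitive.

Let $\Delta_c:=\sum_{x\in\Sigma_c}\mu(x)\Delta(x)$. Within a cell of $\Sigma_c$, (4) gives $t(x,y)\le\frac32(\Delta(x)+\Delta(y))$. Since $FP$ averages the rows of $P$ within cells, $\|P-FP\|\le3\Delta_c$.

Next,

$$\|FP-F\|=\frac12\sum_A\sum_z\Big|\sum_{x\in A}\mu(x)P(x,z)-\mu(z)\mathbf 1_A(z)\Big|.$$

For each cell $A$, the terms with $z\notin A$ sum to the mass leaving $A$. Since $P$ preserves $\mu$, those with $z\in A$ sum to the mass entering $A$. So $\|FP-F\|$ is the probability that a pair drawn from $\mu(x)P(x,y)$ lies in different cells.

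Such a pair either has an endpoint outside $\Sigma_c$, or has $x\in\Sigma_c$ and $t(x,y)>2/3$. By Markov's inequality, these events have probabilities at most $18(\Delta-\Delta_c)$ and $\frac32\Delta_c$. Hence

$$\|P-F\|\le\tfrac92\Delta_c+18(\Delta-\Delta_c)\le18\Delta.\qquad\blacksquare$$

## B Proof of Proposition 2

Write $\delta(x):=\mathrm{TV}((P^2)_x,P_x)$, so that $\delta:=\|P^2-P\|=\sum_x\mu(x)\delta(x)$.

Given a probability vector $\nu$, let $Y_0,Y_1,Y_2$ be the Markov chain with $Y_0\sim\nu$ and transition matrix $P$. Set

$$\varepsilon_1:=\mathrm{TV}(\nu P,\nu),\qquad\varepsilon_2:=\sum_y\nu(y)\delta(y),\qquad\varepsilon:=\varepsilon_1+\varepsilon_2.$$

In total variation, the law of $(Y_0,Y_1)$ is within $\varepsilon_1$ of the law of $(Y_1,Y_2)$ and within $\varepsilon_2$ of the law of $(Y_0,Y_2)$. Exchanging these pairs in a function with values in $[0,c]$ therefore changes its expectation by at most $c\varepsilon_1$ or $c\varepsilon_2$, respectively.

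### B.1 Excluding Drift

Benyamini and Sternfeld [1983] prove that the unit sphere of every infinite-dimensional normed space is a Lipschitz retract of its closed unit ball. Fix such a retraction $r$ in the real Hilbert space $\ell^2$, with Lipschitz constant $\Lambda\ge1$, and write $|\cdot|$ for the norm. Precomposing with projection onto the ball extends $r$ to a $\Lambda$-Lipschitz map on $\ell^2$, with $r(a)=a/|a|$ for $|a|\ge1$.

Define $\Psi(q,a):=-q\,r(2a/q)$ for $q>0$, and $\Psi(0,a):=0$. With $L:=2\Lambda$,

$$\begin{gathered}|\Psi(q,a)|=q,\qquad|\Psi(q,a)-a|\ge q/2,\\ |\Psi(q,a)-\Psi(q',a')|\le L\,(|q-q'|+|a-a'|).\end{gathered}\tag{5}$$

For the second property, $\Psi(q,a)$ points opposite to $a$ when $|a|\ge q/2>0$, and otherwise the triangle inequality applies. For the third, $\Psi$ is $2\Lambda$-Lipschitz in $a$. In $q$, it is $1$-Lipschitz on $[0,2|a|]$ and $(1+\Lambda)$-Lipschitz on $[2|a|,\infty)$.

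**Lemma 1.** *Let $g:\Sigma\to\mathbb R$, and let $w:\Sigma\times\Sigma\to[0,1]$ satisfy $w(y,z)=0$ unless $g(z)<g(y)$. Put $w_1=w(Y_0,Y_1)$ and $w_2=w(Y_1,Y_2)$. Then*

$$\mathbb Ew_1^2\le K\big(\mathbb E(w_1-w_2)^2+\varepsilon\big),\qquad K:=225L^2.$$

*Proof.* Let $\sigma^2:=\mathbb E(w_1-w_2)^2+\varepsilon$. Write $\|\cdot\|_2$ for the root mean square of a scalar or vector random variable. For a function $f$ on $\Sigma$, write $f_k=f(Y_k)$.

Define $q(y):=\sum_zP(y,z)w(y,z)$. Since $q_1=\mathbb E[w_2\mid Y_0,Y_1]$,

$$\mathbb E(w_1-w_2)^2=\mathbb E(w_1-q_1)^2+\mathbb E(w_2-q_1)^2.$$

Exchanging $(Y_1,Y_2)$ for $(Y_0,Y_1)$ in the last term, we obtain

$$\|w_1-q_1\|_2^2\le\sigma^2-\varepsilon,\qquad\|w_1-q_0\|_2\le\sigma,\qquad\|q_1-q_0\|_2\le2\sigma.\tag{6}$$

Now define $a,u:\Sigma\to\ell^2$ recursively, in order of increasing $g$:

$$a(y):=\sum_{z:\,w(y,z)>0}P(y,z)\,u(z),\qquad u(y):=\Psi(q(y),a(y)).$$

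The hypothesis on $w$ makes this well defined, and $|u|=q\le1$. Let $v:=Pu$.

We have $v_0-a_0=\mathbb E[u_1\mathbf 1_{w_1=0}\mid Y_0]$ and $|u_1|\mathbf 1_{w_1=0}\le|q_1-w_1|$. By (6), $\|v_0-a_0\|_2^2\le\sigma^2-\varepsilon$. Since $|v-a|\le1$, exchanging $Y_0$ for $Y_1$ costs at most $\varepsilon$, and so

$$\|v_0-a_0\|_2\le\sigma,\qquad\|v_1-a_1\|_2\le\sigma.\tag{7}$$

Also $|v|\le1$ and $|(Pv-v)(y)|=|((P^2-P)u)(y)|\le2\delta(y)$. Therefore

$$\mathbb E|v_1-v_0|^2=\mathbb E|v_1|^2-\mathbb E|v_0|^2-2\,\mathbb E\langle v_0,(Pv-v)(Y_0)\rangle\le\varepsilon_1+4\varepsilon_2\le4\sigma^2.$$

With (7), this gives $\|a_1-a_0\|_2\le4\sigma$. Then (5) and (6) give $\|u_1-u_0\|_2\le6L\sigma$. Taking the conditional expectation given $Y_0$ yields $\|v_0-u_0\|_2\le6L\sigma$.

Finally, the displacement bound in (5) gives

$$\tfrac12\|q_0\|_2\le\|u_0-a_0\|_2\le(6L+1)\sigma.$$

By (6), $\|w_1\|_2\le(12L+3)\sigma\le15L\sigma$. $\blacksquare$

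### B.2 Densities Change Little Along the Chain

Fix the integer $N:=\lceil4K\rceil$.

**Lemma 2.** *If $\nu(y)=g(y)\mu(y)$ with $g>0$, then*

$$\sum_{y,z}\mu(y)P(y,z)\Big(\sqrt{g(y)}-\sqrt{g(z)}\Big)^2\le26N^2\varepsilon.$$

*Proof.* For $k=1,2$, put

$$\rho_k:=\Big(\frac{g(Y_k)}{g(Y_{k-1})}\Big)^{1/N},\qquad\psi_k:=\min(\rho_k,2),\qquad\chi_k:=\mathbf 1_{\rho_k>2}.$$

Since $P$ preserves $\mu$, we have $\mathbb E\rho_1^N=\sum_{y,z}\mu(y)P(y,z)g(z)=1$. Let

$$V:=\mathbb E(1-\psi_1)^2,\qquad W:=\mathbb E(\psi_1-\psi_2)^2.$$

We bound each of these in terms of the other.

The inequality $\min(\rho_1\rho_2,2)\le\psi_1\psi_2+2\chi_1+2\chi_2$ gives

$$\tfrac12W\le\sum_{k=1}^2\mathbb E\big[\tfrac12\psi_k^2+2\chi_k\big]-\mathbb E\min(\rho_1\rho_2,2).$$

The bracket takes values in $[0,4]$. Moreover, $\min(\rho_1\rho_2,2)$ is the same function of $(Y_0,Y_2)$ as $\psi_1$ is of $(Y_0,Y_1)$. Exchanging pairs,

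$$\tfrac12W\le\mathbb E\big[\psi_1^2-\psi_1+4\chi_1\big]+4\varepsilon.\tag{8}$$

We claim that, pointwise,

$$\psi_1^2-\psi_1+4\chi_1\le\frac{\rho_1^N-1+(1-\psi_1)^2}{N}.\tag{9}$$

For $\rho_1>2$, this follows from $6\le2^N/N$. For $\rho_1\le2$, it follows from

$$\rho^N-1-N(\rho-1)=(\rho-1)^2\sum_{j=0}^{N-2}(N-1-j)\rho^j\ge(N-1)(\rho-1)^2.$$

Combining (8) and (9) gives $W\le2V/N+8\varepsilon$.

For the reverse bound, apply Lemma 1 twice: with $w_k=(1-\psi_k)_+$ and the function $g$, and with $w_k=(\psi_k-1)_+$ and the function $-g$. The two values of $w_1^2$ sum to $(1-\psi_1)^2$. The two values of $(w_1-w_2)^2$ sum to at most $(\psi_1-\psi_2)^2$. Hence

$$V\le K(W+2\varepsilon)\le\frac N4\Big(\frac{2V}N+10\varepsilon\Big),\qquad\text{so}\qquad V\le5N\varepsilon.$$

Return to (8), using $W\ge0$, $\chi_1\le(1-\psi_1)^2$, and $\psi_1^2-\psi_1=(1-\psi_1)^2-(1-\psi_1)$. We find

$$\mathbb E(1-\psi_1)\le5V+4\varepsilon\le26N\varepsilon.$$

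The sum in the lemma equals $\mathbb E(1-\rho_1^{N/2})^2=2\,\mathbb E(1-\rho_1^{N/2})$. By Bernoulli's inequality, this is at most $N\,\mathbb E(1-\rho_1)\le N\,\mathbb E(1-\psi_1)$. $\blacksquare$

### B.3 Completing the Proof

Both $\Delta$ and $\delta$ are continuous in $P$. Mixing in a vanishing multiple of the product coupling, we may assume that all entries of $P$ are positive.

The reversed coupling $P^*(y,x):=\mu(x)P(x,y)/\mu(y)$ also has defect $\delta$. Denote its row defects by $\delta^*(\cdot)$. For each $z$, apply Lemma 2 to $P^*$ with $\nu=P^*_z$. In this case

$$g(x)=P(x,z)/\mu(z),\qquad\varepsilon=\delta^*(z)+(P^*\delta^*)(z).$$

Multiplying by $\mu(z)$ and summing over $z$ gives

$$H:=\sum_{x,y}\mu(x)P(x,y)\,h(x,y)^2\le52N^2\delta,\tag{10}$$

where $h(x,y)^2:=\sum_z\big(\sqrt{P(x,z)}-\sqrt{P(y,z)}\big)^2$. Cauchy-Schwarz gives $t\le h$, so (10) controls the mean of $t^2$. We use near-idempotence once more to control the mean of $t$.

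Fix $x,y$, and let $\alpha,\beta$ be the positive and negative parts of $P_x-P_y$. Each has mass $t(x,y)$, so

$$(P_x-P_y)P=\sum_z\alpha(z)(P_z-P_x)-\sum_z\beta(z)(P_z-P_y)+t(x,y)(P_x-P_y).\tag{11}$$

Put $s(x)^2:=\sum_zP(x,z)\,t(x,z)^2$, so that $\sum_x\mu(x)s(x)^2\le H$. Since

$$\alpha(z)\le2\sqrt{P(x,z)}\,\Big|\sqrt{P(x,z)}-\sqrt{P(y,z)}\Big|,$$

Cauchy-Schwarz gives $\sum_z\alpha(z)t(x,z)\le2h(x,y)s(x)$. Likewise $\sum_z\beta(z)t(y,z)\le2h(x,y)s(y)$. Now (11) implies

$$\begin{aligned}t(x,y)&\le\delta(x)+\delta(y)+\mathrm{TV}(P_xP,P_yP)\\&\le\delta(x)+\delta(y)+2h(x,y)\big(s(x)+s(y)\big)+h(x,y)^2.\end{aligned}$$

Average against $\mu(x)P(x,y)$, both of whose marginals are $\mu$. Another application of Cauchy-Schwarz gives

$$\Delta\le2\delta+5H\le261N^2\delta.$$

Together with Proposition 1 and (1), this proves (2). $\blacksquare$

## C Proof of Proposition 3

**A shared partition.** Give the disjoint union of the domains uniform weights, and let $P$ have blocks $P_{ij}/p$. This matrix is doubly stochastic, and

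$$\|P^2-P\|=\frac1{p^2}\sum_{i,k}\Big\|\frac1p\sum_jP_{ij}P_{jk}-P_{ik}\Big\|\le\delta,$$

where $\delta$ now denotes the mean defect over triples. Algorithm 1 returns a partition coupling $G$ with $e:=\|P-G\|\le C_1\delta$.

Let $n_i(A)$ count the points of the cell $A$ in domain $i$, and put

$$b_i:=\frac1{2m}\sum_A\big|n_i(A)-|A|/p\big|.$$

Each row of $P$ gives mass $1/p$ to domain $i$. A row of $G$ indexed by a point of $A$ gives it mass $n_i(A)/|A|$. Total variation decreases when we record only the domain, so $\frac1p\sum_ib_i\le e$. (For unequal weights, the same comparison shows that exact consistency forces each cell to have equal area in all domains, as used in §4.)

**Balancing.** Choose $r$ with $b_r\le e$. In domain $i$, reassign $\frac12\sum_A|n_i(A)-n_r(A)|\le m(b_i+b_r)$ points so that every cell $A$ has $n_r(A)$ points there. The overall fraction reassigned is $\theta\le2e$.

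Let $A'$ be the new, possibly empty, version of $A$. Let $G'$ be the new partition coupling, and put $k_A:=|A\cap A'|$. Counting the mass shared by $G$ and $G'$ on each $(A\cap A')^2$ gives

$$1-\|G-G'\|\ge\frac1{pm}\sum_A\frac{k_A^2}{\max(|A|,|A'|)}\ge\frac1{pm}\sum_A\big(3k_A-|A|-|A'|\big)=1-3\theta.$$

Here we used $k^2/n\ge2k-n$ and $\max(|A|,|A'|)\le|A|+|A'|-k_A$. Thus $\|P-G'\|\le7e$.

Let $F$ be the partition coupling induced on domain $r$, and let $T_i$ be a bijection from domain $i$ to domain $r$ preserving the new cells. The blocks of $G'$ are $T_iFT_j^\top/p$. This proves the first claim.

**Two domains.** Apply the first claim to a pair $\{i,j\}$, and set $\Pi=T_iT_j^\top$. The resulting family satisfies $Q_{ij}=\Pi Q_{jj}=Q_{ii}\Pi$ and $Q_{ji}=\Pi^\top Q_{ii}=Q_{jj}\Pi^\top$. Consequently

$$P_{ij}\approx\Pi P_{jj}\approx P_{ii}\Pi,\qquad P_{ji}\approx\Pi^\top P_{ii}\approx P_{jj}\Pi^\top,\tag{12}$$

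where each error is at most a universal constant times the sum of the eight defects with indices in $\{i,j\}$.

**The worst pair.** Suppose all defects are at most $\delta$. Let $F$ be the rounding of $P_{11}$ from (2). Let $T_1=I$, and for $i\ne1$ let $T_i$ be the permutation given by (12) for the pair $(i,1)$. By (1), each step of

$$P_{ij}\approx P_{i1}P_{1j}\approx T_iP_{11}^2T_j^\top\approx T_iFT_j^\top$$

has error $O(\delta)$, with a universal constant. $\blacksquare$

## D Proof of Proposition 4

**Lower bound.** If $x$ lies in a cell $A$ of $F$, every point mass is at distance at least $1-1/|A|$ from $F_x$, and the point mass at $x$ attains this value. So every permutation $S$ satisfies $\|I-F\|\le\|S-F\|$, and hence $\|S-I\|\le2\|S-F\|$. For permutation inputs, take $S=T_i^\top P_{ij}T_j$. This gives $\kappa_{\rm perm}\le2\kappa_{\rm soft}$.

For the upper bound, assume $\kappa_{\rm perm}<\infty$ and let $\delta:=\mathbb E\|P_{ij}P_{jk}-P_{ik}\|$. Write $M\approx M'$ when $\mathbb E\|M-M'\|=O(\delta/\lambda)$ over a random triple. All implied constants are universal.

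If $(j,k)$ has expansion $\lambda$ and $j'$ is an independent copy of $j$, then any matrices $M_j$ satisfy

$$\mathbb E\|M_j-M_{j'}\|\le\lambda^{-1}\,\mathbb E\|M_j-M_k\|.\tag{13}$$

To see this, apply the definition of expansion to the superlevel sets of each matrix entry, integrate over the level, and sum over entries.

**Local partitions.** Define $P_{ii}:=\mathbb E[P_{ij}P_{ji}\mid i]$. Comparing both terms with $P_{ik}P_{kj}P_{ji}$ shows that $\mathbb E\|P_{ij}P_{ji}-P_{ik}P_{ki}\|\le2\delta$. Applying (13) in each link, followed by Jensen's inequality, gives $P_{ii}\approx P_{ij}P_{ji}$. It follows that

$$\begin{aligned}P_{ii}P_{ij}&\approx P_{ik}P_{ki}P_{ij}\approx P_{ik}P_{kj}\approx P_{ij},\\ P_{ij}P_{jj}&\approx P_{ij}P_{jk}P_{kj}\approx P_{ik}P_{kj}\approx P_{ij},\\ P_{ii}^2&\approx P_{ii}P_{ij}P_{ji}\approx P_{ij}P_{ji}\approx P_{ii}.\end{aligned}$$

All eight defects on an edge therefore have mean $O(\delta/\lambda)$. By (2) and (12), there are partition couplings $F_i$ and permutations $\Pi_{ij}=\Pi_{ji}^\top$ with

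$$P_{ij}\approx\Pi_{ij}F_j\approx F_i\Pi_{ij}.$$

**Choosing permutations within cells.** The $\Pi_{ij}$ may shuffle each cell arbitrarily, so they need not be nearly consistent. To remove this freedom, number the points of every cell $1,2,\dots$ once and for all.

Fix an edge, and let $\pi$ be the bijection represented by $\Pi_{ij}$. Call cells $A$ of $F_i$ and $B$ of $F_j$ *partners* if

$$|\pi(A)\cap B|>\tfrac12\max(|A|,|B|).$$

Each cell has at most one partner. Call $x$ *stray* if its cell $A$ and the cell $B$ of $\pi(x)$ are not partners. The $x$-th rows of $F_i\Pi_{ij}$ and $\Pi_{ij}F_j$ are uniform on $\pi(A)$ and on $B$, so they are at distance at least $1/2$ when $x$ is stray. The mean fraction of stray points is therefore $O(\delta/\lambda)$.

For partners $A,B$, match the $n$-th point of $A$ to the $n$-th point of $B$ for each $n\le\min(|A|,|B|)$. This rule leaves no more points of $A$ unmatched than there are stray points in $A$. Indeed, if $A$ has no partner then all its points are stray, and otherwise $(|A|-|B|)_+\le|A|-|\pi(A)\cap B|$.

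The rule is symmetric in $i$ and $j$. Extend it arbitrarily to permutations $S_{ij}=S_{ji}^\top$. A matched point that is not stray goes to the same cell under $S_{ij}$ and $\Pi_{ij}$, so $S_{ij}F_j\approx\Pi_{ij}F_j$. Transposing this relation for the reversed edge gives $F_iS_{ij}\approx F_i\Pi_{ij}$. Hence

$$P_{ij}\approx S_{ij}F_j\approx F_iS_{ij}.\tag{14}$$

Using $F_k^2=F_k$, we obtain

$$S_{ij}S_{jk}F_k\approx S_{ij}F_jS_{jk}F_k\approx P_{ij}P_{jk}\approx P_{ik}\approx S_{ik}F_k.$$

So, outside a mean fraction $O(\delta/\lambda)$ of points, the two routes from $i$ to $k$ end in the same cell. Outside another such fraction, all three steps follow the matching rule and preserve the number of the point. A cell and a number determine a point, so $S_{ij}S_{jk}\approx S_{ik}$.

**Aligning the partitions.** Put $e:=(1+\kappa_{\rm perm})\delta/\lambda$. By the definition of $\kappa_{\rm perm}$, there are permutations $T_i$ with $\mathbb E\|S_{ij}-T_iT_j^\top\|=O(e)$. Let $F_i':=T_i^\top F_iT_i$. By (14),

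$$\mathbb E\|F_i'-F_j'\|=O(e),\qquad\mathbb E\|P_{ij}-T_iF_j'T_j^\top\|=O(e).$$

Applying (13) to the graph gives an index $r$ with $\mathbb E\|F_j'-F_r'\|=O(e/\lambda)$. The urshape family $Q_{ij}=T_iF_r'T_j^\top$ then has mean error $O(e/\lambda)$, as required. $\blacksquare$
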